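# Rounding Paths on Adaptive Grid: A Short Proof for Breadth-First Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Breadth-first exploration on adaptive grid (BEAG) comes with a geometric guarantee: a path with clearance $\epsilon$ is tracked by a grid path of comparable length once the grid is refined to an interval $\delta\le\epsilon$. The published proof follows the growth of coverage sets through successive refinements. We replace it with an explicit path, checked using two properties of rounding. When the grid has interval $\delta$ around the given path, we obtain both published conclusions, with a length bound that is at least as good. On every other refined grid, the same proof gives these conclusions outside the cells left coarse. This exception cannot be removed: we show that the guarantee is false if it is read as applying to every grid refined only at unattainable nodes.

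## 1. Introduction

Long-horizon tasks in goal-conditioned reinforcement learning (RL) are often solved by planning on a graph of subgoals (Eysenbach et al., 2019; Lee et al., 2022). Such a planner is useful only if its graph contains a good route. BEAG (Yoon et al., 2024) builds the graph by locally refining a coarse grid. Its main result, Theorem 5.4, asserts that the refined graph contains a path that (i) stays close to a given continuous path and (ii) is not much longer.

The statement needs care. It speaks of a grid with *minimum interval* $\delta\le\epsilon$. This may mean that the grid has interval $\delta$ around the given path, which is the setting where the published estimates for (i) and (ii) apply. It may instead mean only that the interval $\delta$ occurs somewhere in the grid. The theorem is true under the first reading and false under the second.

We treat both situations with one construction. We round points of the path to the finest lattice, and round them again wherever the grid is coarser. Our contributions are the following:

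- We give a short, self-contained proof of (i) and (ii) under the first reading. The proof applies to every output of BEAG and confines any failure to the coarse cells near the path (Theorem 5.2).
- We deduce that refining around all infeasible nodes yields a feasible route when obstacles are thick (Corollary 5.3).
- We disprove the second reading with a planar example (Proposition 6.1).

## 2. Related works

**Planning on uniform grids** Sampling a path and moving each sample to a nearby node is a standard technique in motion planning (Janson et al., 2015; Tsao et al., 2019). It is also the construction in Lemma B.1 of Yoon et al. (2024), the closest earlier work. Our first step is a condensed, fully proved form of that construction, and we claim no novelty for its idea.

**Planning on adaptive grids** Quadtree planners traditionally search a graph of free cells (Kambhampati & Davis, 1986), and Wang et al. (2015) give clearance guarantees for subdivision planners. Replacing a fine path by the leaves that cover it is a known completeness argument, used for example by Reijgwart et al. (2026). Eisenstat (2010) routes along the boundaries of nested squares in the plane. We borrow the passage to leaves. Since the nodes of BEAG are corners of cells, we must also join corners of leaves with very different sizes. Our observation is that the rounding map of the first step already does this, in every dimension.

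## 3. Preliminaries

**Problem formulation** The goal space $\mathcal G\subset\mathbb R^K$ is compact. Throughout, *distance* refers to $\|\cdot\|_\infty$ and *length* is Euclidean. A continuous map $f:[0,T]\to\mathcal G$ is an *$\epsilon$-path* if the agent can reach every point of its cover

$$C(f,\epsilon)=\bigcup_{t\in[0,T]}\{g\in\mathbb R^K:\|g-f(t)\|_\infty\le\epsilon\}.$$

**Adaptive grid** All intervals $h$ belong to $\{\delta_0,\delta_0/2,\delta_0/4,\dots\}$. An *$h$-cell* is a cube $a+[0,h]^K$ with $a\in h\mathbb Z^K$. After a translation, the initial grid consists of $\delta_0$-cells tiling a cube $B\supseteq\mathcal G$. Their corners are the nodes, and corners of a common cell are adjacent. Initial nodes have interval $\delta_0$.

Refining a node $u$ of interval $h$ adds the points

$$u+\{-h,-h/2,0,h/2,h\}^K$$

and joins those at distance $h/2$ (Yoon et al., 2024, Algorithm 6). The node $u$ and the new nodes then have interval $h/2$. In other words, each $h$-cell with corner $u$ is *split* into $2^K$ children, and the corners of each child become pairwise adjacent.

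Let $\mathcal H$ be the graph after finitely many refinements, and let $\delta$ be its minimum interval. The *cells of $\mathcal H$* are the initial cells and, recursively, the children of split cells of $\mathcal H$. The unsplit ones are the *leaves*. By construction:

> **(F)** The corners of each cell of $\mathcal H$ are pairwise adjacent nodes, and each $\delta$-cell in $B$ lies in a leaf.

A *grid path* is a polygonal path $(g_0,\dots,g_n)$ such that $g_1,\dots,g_{n-1}$ is a path in $\mathcal H$, and both $\|g_0-g_1\|_\infty$ and $\|g_{n-1}-g_n\|_\infty$ are at most $\delta_0$.

**Previous analysis** For an $\epsilon$-path $f$ of length $l$ and $\delta\le\epsilon$, Theorem 5.4 of Yoon et al. (2024) asserts that $\mathcal H$ has a grid path between the ends of $f$ that (i) lies in $C(f,\epsilon)$ and (ii) has length at most $(\lceil l/\delta_0\rceil+1)\delta_0\sqrt K$. Their proof first treats a uniform grid. It then introduces two coverage sets, a formula for the growth of coverage, and an edge-crossing argument by contradiction, repeated at each level. We need none of these later steps.

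## 4. Proposed method: repeated rounding

Our only tool is coordinatewise rounding, $[x]_h=h\lfloor x/h+1/2\rfloor$, which changes each coordinate by an amount in $(-h/2,h/2]$.

**Rounding preserves closeness**

> **(R1)** If $\|x-y\|_\infty\le h$, then $\|[x]_h-[y]_h\|_\infty\le h$.

Indeed, the latter distance is a multiple of $h$ and is less than $2h$.

**Rounding preserves cells**

> **(R2)** A cell of side at least $h$ that contains $x$ also contains $[x]_h$.

Indeed, rounding is monotone in each coordinate and fixes the corners of the cell. If the side is exactly $h$, then $[x]_h$ is one of those corners.

Property (R1) turns $f$ into a path on the finest lattice. Property (R2) lets that path change resolution without leaving a coarse cell.

## 5. Theoretical analysis

We first name the part of the space near $f$ that refinement has not resolved.

**Definition 5.1.** The *coarse region* $N$ is the union of the leaves of side greater than $\delta$ that meet $C(f,\epsilon)$.

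Thus $N$ is empty exactly when the grid has interval $\delta$ throughout the cover. The main result follows, and all proofs appear in Appendix A.

**Theorem 5.2.** *Let $f$ be an $\epsilon$-path of length $l$. Let $\mathcal H$ be any adaptively refined grid with initial interval $\delta_0$ and minimum interval $\delta\le\epsilon$. Then $\mathcal H$ has a grid path $P$ from $f(0)$ to $f(T)$ such that:*

*(i) $P\subseteq C(f,\epsilon)\cup N$;*

*(ii) the segments of $P$ not contained in $N$ have total length at most*

$$\left(\left\lceil \frac l\delta\right\rceil+1\right)\delta\sqrt K\;\le\;\left(\left\lceil \frac l{\delta_0}\right\rceil+1\right)\delta_0\sqrt K.\tag{1}$$

*In particular, if $N$ is empty, then $P\subseteq C(f,\epsilon)$ and (1) bounds the whole length of $P$.*

The last sentence gives both conclusions of Theorem 5.4 of Yoon et al. (2024), in every dimension and with the same threshold $\delta\le\epsilon$. Nothing is assumed about the order of refinements or about the grid away from $f$. One can also make $N$ empty for all $\epsilon$-paths at once, without knowing them: let the breadth-first rule choose among all nodes, rather than only unattained ones, until every interval is at most $\epsilon$.

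The published proof instead stops when all infeasible nodes have been refined. In that case Theorem 5.2 still gives a feasible route, provided obstacles cannot hide between nodes.

**Corollary 5.3.** *In Theorem 5.2, suppose that no leaf of side greater than $\delta$ has an unreachable corner. Suppose also that the unreachable part of $B$ is the intersection of $B$ with a union of closed axis-parallel cubes of side $\delta_0$, in arbitrary positions. Then every point of $P$ is reachable.*

## 6. Necessity of the coarse region

For general obstacles, refining only at unattainable nodes need not produce any feasible route.

**Proposition 6.1.** *There are a planar environment and an $\epsilon$-path $f$ with the following property. If no reachable initial node is refined, then every grid path from $f(0)$ to $f(T)$ contains an unreachable node, whatever other refinements are made.*

In particular, no such path lies in $C(f,\epsilon)$, however small the minimum interval becomes. The example is a thin corridor whose entrance lies between reachable nodes. Each reachable initial node is joined to the start by an obstacle-free route on the initial grid, so an agent that classifies nodes correctly never refines it. Hence $N$ cannot be deleted from Theorem 5.2.

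## 7. Conclusion

The geometric guarantee for BEAG follows from two facts: rounding preserves closeness, and rounding preserves cells. They give an explicit path on every refined grid, and this path has the published containment and length bounds whenever the grid is resolved around $f$.

**Limitation** We do not prove the published statement under its unrestricted reading, which Proposition 6.1 refutes. In Corollary 5.3, we do not claim that (1) bounds the part of $P$ inside $N$. Like the original analysis, ours concerns the existence of a path in the graph, and does not address errors in the learned policy or edge weights.

## A. Proofs of Theorems

### Proof of Theorem 5.2

**Step 1: round the path.** Let $m=\lceil l/\delta\rceil$, and choose points $x_0=f(0),x_1,\dots,x_m=f(T)$ on $f$ with consecutive distances at most $\delta$. (If $l=\infty$, uniform continuity gives such points for some finite $m$, and (ii) is vacuous.) Define the polygonal path

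$$Z=(z_0,\dots,z_n):=\big(x_0,\,[x_0]_\delta,\,[x_1]_\delta,\,\dots,\,[x_m]_\delta,\,x_m\big).$$

Its two end segments span distance at most $\delta/2$, and by (R1) its $m$ inner segments span distance at most $\delta$. So each point of $Z$ is within $\delta/2$ of some $[x_j]_\delta$, hence within $\delta\le\epsilon$ of $x_j$. Thus $Z\subseteq C(f,\epsilon)$, and $Z$ has length at most $(m+1)\delta\sqrt K$. Inequality (1) holds because $\delta\le\delta_0$ and $\delta_0\lceil l/\delta_0\rceil$ is a multiple of $\delta$ that is at least $l$.

Each segment $z_{i-1}z_i$ lies in a $\delta$-cell in $B$, by (R1) and (R2). By (F), it lies in a leaf $Q_i$, whose side we call $h_i$. Either $h_i=\delta$ or $Q_i\subseteq N$. If $N$ is empty, then $Z$ is a grid path by (F), and the proof is complete.

**Step 2: round again.** In general, obtain $P$ from $Z$ by replacing each inner vertex $z_i$ with the run of points

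$$[z_i]_h,\qquad h\text{ going from }h_i\text{ to }h_{i+1}\text{ by successive doublings or successive halvings.}$$

There are two kinds of segments in $P$.

- *The segment replacing $z_{i-1}z_i$.* Its ends, other than $z_0$ and $z_n$, have been rounded at interval $h_i$, so they are corners of $Q_i$ by (R2). An inner segment therefore joins equal or adjacent nodes, and an end segment spans distance at most $\delta_0$. If $h_i=\delta$, the segment is unchanged. Otherwise it lies in $Q_i\subseteq N$.

- *A segment within a run, joining $[z_i]_h$ and $[z_i]_{2h}$.* By (R2), it lies in the larger of $Q_i$ and $Q_{i+1}$, hence in $N$. By (R2) again, it lies in the ancestor of side $2h$ of the smaller leaf, which is a split cell of $\mathcal H$. Its ends belong to $h\mathbb Z^K$ and are at distance at most $h/2+h$, hence at most $h$. They are therefore corners of one child of that ancestor, so they are equal or adjacent nodes.

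After erasing repetitions and loops among its nodes, $P$ is a grid path. Each of its segments lies in $N$ or is an unchanged segment of $Z$, so (i) and (ii) follow from Step 1. ∎

### Proof of Corollary 5.3

A closed interval of length $\delta_0$ that meets $[a,a+h]$, where $h\le\delta_0$, contains $a$ or $a+h$. Applying this in each coordinate, an obstacle cube that meets a leaf contains one of its corners. Hence no obstacle meets $N$, and all of $C(f,\epsilon)\cup N$ is reachable. ∎

### Proof of Proposition 6.1

Take $\mathcal G=B=[0,6]^2$ and $\delta_0=1$. Define a corridor and a strip by

$$D=[0,6]\times[0.3,0.4],\qquad W=\{(x,y):x>0.1,\ 0.1<y<0.6\}.$$

The agent is a point moving continuously in the path-connected set

$$R=D\cup\big(([0,3]\times[0,6])\setminus W\big).$$

The segment $f$ from $(0.05,0.35)$ to $(5,0.35)$ is an $\epsilon$-path for $\epsilon=0.05$. The reachable initial nodes are those with $x\le3$. Each is joined to $f(0)$ within $R$ by going to $(0,0)$, up the column $x=0$, and along its row. The other initial nodes may be refined to arbitrarily small intervals.

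Every node eligible for refinement at interval $h$ has $x\ge2+2h$. This holds initially, since $h=1$ and $x\ge4$. It persists because refining such a node adds only points with $x\ge2+h$ and gives the new nodes interval $h/2$. Hence all added nodes and edges lie in $\{x>2\}$.

The corridor $D$ contains no point of $\frac14\mathbb Z^2$. So every node in $D$ is an added node, and every edge at it is an added edge spanning distance at most $1/8$. Its neighbors thus have $x>2$ and $0.175\le y\le0.525$, which places them in $W$. Therefore every reachable neighbor of a node in $D$ also lies in $D$.

Suppose a grid path $(g_0,\dots,g_n)$ from $f(0)$ to $f(T)$ has only reachable nodes. Then $g_{n-1}$ has $x\ge4$, so it lies in $D$. Following the path backwards gives $g_1\in D$. Thus $g_1$ has $x>2$, contradicting $\|g_0-g_1\|_\infty\le1$. ∎
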